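# The Price of Tuning in Optimization with Relaxation: Sharp Bounds for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the relaxation parameter $\rho$ of a support vector method is fixed in advance, the fraction of support vectors certifies the solution whatever the distribution of the data. We ask what remains of this certificate when $\rho$ is selected from a continuum after seeing the data. For SVM with inputs of norm at most $R$ and $\rho\le\bar\rho$, we give misclassification bounds that hold for all $\rho$ at once, and we show that their leading constants are optimal. In the worst case, a tuned SVM with $k\le N/2$ support vectors out of $N$ attains the Chernoff bound for a classifier that makes $k$ errors and is selected among $\min\{R\sqrt{\bar\rho},(eN/k)^k\}$ fixed candidates. This holds asymptotically whenever the logarithm of this number grows faster than $\ln N$ and slower than $N$. The fraction of support vectors remains an asymptotic upper bound on the error if and only if $\ln(\bar\rho R^2)=o(N)$. The probability of constraint violation is more fragile. In SVM, SVR and SVDD with bounded data, tuning $\rho$ within a factor of two can raise it to $(k/N)\ln(N/k)$, which is sharp, and can drive it to zero while almost all observations are support vectors.

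**Keywords:** optimization with relaxation, risk quantification, hyper-parameter tuning, regularization path, support vector machines

## 1. Introduction

The user of a support vector method often calls on the same data twice:

(i) to compute a solution for each value of a trade-off parameter $\rho>0$;

(ii) to decide which of these solutions to keep.

Given independent observations $\delta_1,\dots,\delta_N$ with law $\mathbb P$, step (i) consists in solving the relaxed program
$$
\min_x\ c(x)+\rho\sum_{i=1}^N f(x,\delta_i)_+ , \tag{1}
$$
where $a_+=\max\{a,0\}$. We consider the three instances studied by Campi and Garatti (2021), with their tie-break rules. The input $u$ lies in a separable Hilbert space, and probability measures are completed.

- *Support Vector Machine (SVM).* Here $\delta=(u,y)$ with $y=\pm1$, $c=\|w\|^2$ and $f=1-y(\langle w,u\rangle-b)$. Ties are broken by minimizing $|b+1|$.
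- *Support Vector Regression (SVR).* Here $y\in\mathbb R$, $c=\gamma+\tau\|w\|^2$ with $\gamma\ge0$ and $\tau>0$ given, and $f=|y-\langle w,u\rangle-b|-\gamma$. Ties are broken by minimizing $\gamma$ and then $|b|$.
- *Support Vector Data Description (SVDD).* Here $\delta=u$, $c=\gamma\ge0$ and $f=\|u-w\|^2-\gamma$. Ties are broken by minimizing $\gamma$.

Let $x_\rho$ be the solution. Its *complexity* $s_\rho$ is the number of observations with $f(x_\rho,\delta_i)\ge0$, which we call support vectors. The *risk* and, for SVM, the *error* are
$$
V(x)=\mathbb P\{f(x,\delta)>0\},\qquad \mathrm{er}(x)=\mathbb P\{f(x,\delta)\ge1\}.
$$
The error is the probability of misclassification, with points on the decision boundary counted as mistakes.

For each given $\rho$, the ratio $s_\rho/N$ is an accurate estimate of $V(x_\rho)$. This suggests performing step (ii) by plotting cost against complexity and picking a favorable point. The whole path $\rho\mapsto x_\rho$ can be computed (Hastie et al., 2004). Can the plot then be trusted as a whole and, if not, by how much must it be corrected?

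### 1.1 Previous results on which this paper builds

Campi and Garatti (2021), extending Garatti and Campi (2022), place $V(x_\rho)$ in an interval around $s_\rho/N$ whose width vanishes uniformly over distributions and dimensions, under a non-accumulation assumption. The upper end of the interval also bounds the error of SVM. In their Remark 2, tuning over $p$ prescribed values of $\rho$ is handled by multiplying the probability of failure by $p$. This says nothing about a continuum, and it leaves open whether the correction is needed.

For a fixed program the theory has since been sharpened. See Campi and Garatti (2023), Garatti and Campi (2026) for a margin of order $N^{-1/2}$, and Paccagnan and Tirlea (2026) and Calafiore (2026a) for tightness. Calafiore (2026b) shows that a continuum of nested tests on one decision can be certified at no extra cost. As he notes, this result does not apply directly when the decision changes with the parameter.

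### 1.2 Contributions of this paper

**(a)** We prove two finite-sample, dimension-free bounds that hold along the entire path (Theorems 1 and 2).

**(b)** We show that, taken together, they give the exact asymptotic price of tuning for the error of SVM (Theorems 3 and 4). In particular, the union bound over a grid cannot be improved to first order, although a single scalar is being tuned.

**(c)** For the risk of all three machines, we show that tuning over a continuum brings back the logarithmic factor of general compression bounds, with constant one, and destroys the lower bound (Theorem 6).

## 2. Error Assessment along the Regularization Path

Let $\mathrm{kl}(a,v)=a\ln\frac av+(1-a)\ln\frac{1-a}{1-v}$. For $0\le k<N$ and $D\ge0$, define $\Delta(k,D)\ge0$ by
$$
N\,\mathrm{kl}\Big(\frac kN,\frac{k+\Delta(k,D)}N\Big)=D,
$$
and set $\Delta(N,D)=0$. Thus $(k+\Delta)/N$ is the Chernoff bound, at confidence $1-\beta$, for a classifier that makes $k$ errors and is selected among $\beta e^D$ fixed candidates.

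The function $\Delta(k,\cdot)$ is nondecreasing, concave and null at $0$, and $k+\Delta(k,D)$ increases with $k$. Moreover,
$$
\Delta\le D+\sqrt{2kD},\qquad\text{and}\qquad D(k+\Delta)\le4\Delta^2\ \text{ if }k+\Delta\le\tfrac34N. \tag{2}
$$
The first inequality follows from $N\,\mathrm{kl}(k/N,\nu/N)\ge\nu-k-k\ln(\nu/k)$ and $1+\xi+\xi^2/2\le e^\xi$ at $\xi=\sqrt{2D/k}$. The second follows from $\mathrm{kl}(a,v)\le(v-a)^2/(v(1-v))$.

**Assumption 1 (range of tuning).** Almost surely $\|u\|\le R$, and $\rho$ is selected in $(0,\bar\rho]$. We write $\Lambda=\bar\rho R^2$. ⋆

Multiplying the inputs of SVM by a constant and dividing $\rho$ by its square leaves all values of $f$ unchanged. Hence $R$ and $\bar\rho$ matter only through $\Lambda$.

**Theorem 1 (Error along the path).** Consider SVM under Assumption 1. Let $\beta\in(0,1)$ and $p=\lceil8\sqrt{N\Lambda}\,\rceil$. With probability at least $1-\beta$, for all $\rho\in(0,\bar\rho]$,
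$$
\mathrm{er}(x_\rho)\le\frac{s_\rho+\Delta\big(s_\rho,\ln(Np/\beta)\big)}N .\qquad\star
$$

**Theorem 2 (Risk along the path).** Consider SVM, SVR or SVDD, with any distribution. With probability at least $1-\beta$, for all $\rho>0$ such that $s_\rho\le N-3$,
$$
V(x_\rho)\le\frac{\ln\binom N{s_\rho}+s_\rho\ln4+\ln(N^3/\beta)}{N-s_\rho-2}.\qquad\star
$$

**Proof.** See Appendix A for both theorems. ∎

Theorem 1 charges the continuum as a grid of $\sqrt\Lambda$ points, up to a power of $N$. Theorem 2, which also bounds the error because $\mathrm{er}\le V$, charges it as a search over all sets of support vectors. The next theorem shows that the smaller of the two charges is actually incurred. In asymptotic statements, $k$, $D$, $R$, $\bar\rho$ and the distribution may depend on $N$, which tends to infinity along any sequence.

**Theorem 3 (Attainment).** Let $1\le k\le N/2$, $D/\ln N\to\infty$, $D/N\to0$ and
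$$
D\le\min\Big\{\tfrac12\ln\Lambda,\ k\ln\frac{eN}k\Big\}.
$$
For every $\epsilon>0$ there are distributions, under which $u$ has a density on a finite-dimensional ball of radius $R$, and deterministic sets $\mathcal G\subset[\bar\rho/2,\bar\rho]$ of at most $e^D$ points, such that SVM satisfies
$$
\min_{\rho\in\mathcal G}s_\rho\le k\qquad\text{and}\qquad\inf_{\rho\in[\bar\rho/2,\bar\rho]}\mathrm{er}(x_\rho)\ge\frac{k+(1-\epsilon)\Delta(k,D)}N
$$
with probability tending to one. ⋆

**Proof.** See Appendices B and C. ∎

**Remark 1.** The error is large for every $\rho$ in the interval, so no contrived selection rule is involved. A user who simply picks the solution with the fewest support vectors is misled by the full amount. Since $u$ has a density, the assumptions of Campi and Garatti (2021) hold, and their certificate is valid at each fixed $\rho$. ⋆

### 2.1 Asymptotic results and comparison with the literature

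Fix $\beta\in(0,1)$. Let $\mathcal E(N,k,\Lambda)$ be the infimum of the $v\ge0$ such that, for all input spaces and distributions satisfying Assumption 1,
$$
\mathbb P^N\{\exists\rho\le\bar\rho:\ s_\rho\le k,\ \mathrm{er}(x_\rho)>v\}\le\beta .
$$
This is the best certificate that can be given to a tuned SVM with $k$ support vectors.

**Theorem 4 (The price of tuning).** Let $1\le k\le N/2$ and $D^\ast=\min\{\frac12\ln\Lambda,\ k\ln(eN/k)\}$. If $D^\ast/\ln N\to\infty$ and $D^\ast/N\to0$, then
$$
\mathcal E(N,k,\Lambda)-\frac kN=(1+o(1))\,\frac{\Delta(k,D^\ast)}N .\qquad\star
$$

**Proof.** The lower bound is Theorem 3. For those $N$ with $D^\ast=\frac12\ln\Lambda$, we have $\ln(Np/\beta)=(1+o(1))D^\ast$, and the upper bound follows from Theorem 1 and concavity.

For the other $N$, we have $k=o(N)$ and $k=o(D^\ast)$, so Theorem 2 gives $N\mathcal E\le(1+o(1))D^\ast$. In this case $\Delta(k,D^\ast)\sim D^\ast$, by (2) and the inequality $\mathrm{kl}(a,v)\le-\ln(1-v)$ for $a\le v$. ∎

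Within its range of validity, Theorem 4 describes three regimes and the transitions between them.

| Range of tuning | Best certificate |
|---|---|
| $\ln\Lambda\ll k$ | $\dfrac kN+(1+o(1))\sqrt{\dfrac kN\Big(1-\dfrac kN\Big)\dfrac{\ln\Lambda}N}$ |
| $k\ll\ln\Lambda\le2k\ln\dfrac{eN}k$ | $(1+o(1))\dfrac{\ln\Lambda}{2N}$ |
| $\ln\Lambda\ge2k\ln\dfrac{eN}k$ | $(1+o(1))\dfrac kN\ln\dfrac Nk$ |

**Corollary 5.** Let $\Lambda\ge1$. Then $\max_k(\mathcal E(N,k,\Lambda)-k/N)_+\to0$ if and only if $\ln\Lambda=o(N)$. ⋆

**Proof.** Sufficiency follows from Theorem 1 and (2). For necessity, let $d_N$ be the larger of the maximum in the statement and $N^{-1/2}$. Suppose that $d_N\to0$ while $(\ln\Lambda)/N$ stays away from zero along a subsequence. On that subsequence, apply Theorem 3 with $k=\lfloor N/2\rfloor$, $D=Nd_N$ and $\epsilon=1/2$. Since $\Delta\ge\sqrt{kD}/2$ by (2), we obtain $d_N\ge\sqrt{d_N}/8$, a contradiction. ∎

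Theorem 2 has the form of the compression bounds of Floyd and Warmuth (1995) and Graepel et al. (2005). Those bounds do not apply as they stand, because reconstructing $x_\rho$ requires the real number $\rho$ as well as the support vectors. Their logarithmic factor is necessary for some compression schemes (see also Hanneke and Kontorovich, 2019). It disappears for stable schemes, such as SVM at a fixed $\rho$ (Bousquet et al., 2020; Hanneke and Kontorovich, 2021). Theorem 4 measures how the advantage of stability is lost as the range of tuning grows.

Gärtner et al. (2012) constructed data sets whose SVM path has exponentially many pieces, and Mairal and Yu (2012) did so for the lasso. Our construction shares with theirs the use of nested scales, in the tradition of deformed products of polytopes (Amenta and Ziegler, 1999). A long path does not by itself give Theorem 3, however. The structure must survive random sampling, it must convert pieces of the path into misclassified mass, and it must contain $\Lambda^{1/2-o(1)}$ pieces for the constants to match. Pseudo-dimension bounds for hyper-parameter tuning (e.g., Nguyen and Nguyen, 2026) concern a different problem, that of selection by validation losses across independent tasks.

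**Remark 2.** The distributions in Theorem 3 are high-dimensional and depend on $N$. They delimit what a distribution-free certificate can claim and are not meant to describe typical data. We do not determine the exact constant when $D^\ast=O(\ln N)$ or when $D^\ast$ is of order $N$. ⋆

## 3. Application to the Risk of Support Vector Methods

The proof of Theorem 1 exploits the gap between the level $f=0$, which defines support vectors, and the level $f=1$, which defines errors. No such gap is available for the risk, which in SVR and SVDD is itself the probability of misprediction. Restricting the range of tuning then gives no protection.

**Theorem 6 (Risk after tuning).** Consider SVM under Assumption 1 with any $\Lambda\ge676$. Alternatively, consider SVR or SVDD with observations of norm at most $2$ and a suitable $\bar\rho$, which may depend on $N$ and on the statement. Each of the following holds with probability tending to one for suitable distributions, under which $u$ (in SVR, the pair $(u,y)$) has a density.

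(i) Given $\epsilon>0$ and $k\to\infty$ with $k/N\to0$,
$$
\min_{\rho\in[\bar\rho/2,\bar\rho]}s_\rho\le k\qquad\text{and}\qquad\inf_{\rho\in[\bar\rho/2,\bar\rho]}V(x_\rho)\ge(1-\epsilon)\frac kN\ln\frac Nk .
$$

(ii) For some $\rho\in[\bar\rho/2,\bar\rho]$,
$$
s_\rho\ge N-50\ln N\qquad\text{and}\qquad V(x_\rho)\le\frac{50\ln N}N .\qquad\star
$$

**Proof.** See Appendices B and C. ∎

Part (i) shows that the leading constant in Theorem 2 is optimal for all three machines. Part (ii) shows that $\sup_\rho|V(x_\rho)-s_\rho/N|$ can tend to one, although this difference tends to zero at every fixed $\rho$. Hence the two-sided certificates of Campi and Garatti (2021) cannot be extended from a prescribed grid to the whole cost-risk plot.

## 4. Numerical Example

Take $N=2000$, $\beta=10^{-4}$ and complexity $105$, the values in the example of Campi and Garatti (2021), where the upper bound for a single $\rho$ is $0.08$. Consider an SVM with Gaussian kernel, so that $R=1$. If $\rho$ is tuned freely over $(0,\bar\rho]$, Theorem 1 certifies an error of at most $0.093$ for $\bar\rho=1$, $0.098$ for $\bar\rho=10^4$ and $0.102$ for $\bar\rho=10^8$. With no limit on $\rho$, Theorem 2 gives $0.31$. Over realistic ranges, continuous tuning is therefore inexpensive as far as misclassification is concerned.

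## Appendix A. Proofs of Theorems 1 and 2

*Preliminary facts on SVM.* Consider a sample of size at most $N$ with $n_-$ negative labels. For fixed $w$, the function $b\mapsto\sum_if(x,\delta_i)_+$ is piecewise linear with kinks at $\langle w,u_i\rangle-y_i$. Its slope is the number of kinks below $b$ minus $n_-$. Its minimizers therefore form the interval between the $n_-$-th and the $(n_-+1)$-th smallest kinks, a missing endpoint being infinite. The tie-break selects the point $b(w)$ of this interval closest to $-1$. Hence $b(w)$ is either $-1$ or a kink and, under Assumption 1,
$$
|b(w)-b(w')|\le R\|w-w'\|.
$$

The minimum over $b$ is a convex function of $w$, with subgradient $-2w_\rho/\rho$ at $w_\rho$. For $\rho'<\rho$, monotonicity of subgradients gives $\langle w_{\rho'}/\rho'-w_\rho/\rho,\,w_{\rho'}-w_\rho\rangle\le0$. It follows that $\|w_{\rho'}-w_\rho\|\le(1-\rho'/\rho)\|w_\rho\|$. Comparison with $(w,b)=(0,0)$ gives $\|w_\rho\|^2\le N\rho$. Thus, for $\|u\|\le R$,
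$$
|f(x_\rho,\delta)-f(x_{\rho'},\delta)|\le4R\sqrt N\,\big|\sqrt\rho-\sqrt{\rho'}\big|. \tag{3}
$$

Finally, deleting observations with $f(x_\rho,\delta_i)<0$ does not change $x_\rho$. Indeed, the objective is unchanged near $x_\rho$, and both the objective and the tie-break are convex.

*Proof of Theorem 1.* We combine (3) with the hold-out argument used for stable compression (cf. Bousquet et al., 2020). Let $\rho_j=\bar\rho(j/p)^2$ for $j=1,\dots,p$. By (3), for every $\rho\le\bar\rho$ there is a $j$ such that replacing $\rho$ with $\rho_j$ changes $f$ by at most $1/2$, on any subsample.

Fix $k<N$ and $v\in(k/N,1)$. Let $E$ be the event that some $\rho\le\bar\rho$ has $s_\rho=k$ and $\mathrm{er}(x_\rho)>v$. Put each index in a set $H$ independently with probability $\alpha$, and let $x^H_\rho$ be the solution computed without the observations in $H$. Let $E'$ be the event that, for some $j$,
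$$
\mathbb P\{f(x^H_{\rho_j},\delta)\ge\tfrac12\}>v\qquad\text{and}\qquad f(x^H_{\rho_j},\delta_i)<\tfrac12\ \text{ for all }i\in H .
$$
By independence, $E'$ has probability at most $p\,\mathbb E(1-v)^{|H|}=p(1-\alpha v)^N$.

Now take a sample in $E$ and a value $\rho$ that witnesses $E$. With probability $(1-\alpha)^k$, the set $H$ contains no support vector of $x_\rho$. In that case $x_\rho^H=x_\rho$, so $E'$ occurs. Choosing $\alpha=(v-k/N)/(v(1-k/N))$, we obtain
$$
\mathbb P^N(E)\le p\,\frac{(1-\alpha v)^N}{(1-\alpha)^k}=p\,e^{-N\mathrm{kl}(k/N,v)} .
$$
Select $v$ so that this equals $\beta/N$, and sum over $k=0,\dots,N-1$. ∎

*Proof of Theorem 2.* In SVDD, replace $\gamma$ by the variable $b=\gamma-\|w\|^2$. Then $f$ is affine and the cost is $\|w\|^2+b$.

Consider a solution with $s_\rho=k\le N-3$. In SVR and SVDD we have $\gamma>0$, since $\gamma=0$ gives $s_\rho=N$. There is then an active constraint on the sphere in SVDD, and on each edge of the tube in SVR. Otherwise the objective would be locally affine, hence constant, in the position of that boundary, and the tie-break would reduce $\gamma$. In SVM, either some constraint is active or $b=-1$.

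Call *pattern* the specification of which indices are support vectors, which of these are active and, in SVR, on which side of the tube each lies. There are at most $\binom Nk4^k$ patterns. To each we associate the program obtained from (1) as follows:

- drop the observations that are not support vectors, and drop the condition $\gamma\ge0$;
- impose the active constraints as linear equalities (in SVM, if there are none, impose $b=-1$);
- replace the remaining terms $f_+$ by their affine expressions.

Patterns with inconsistent equalities, or without the active constraints found above, cannot occur and are disregarded. For the others, the equalities express the scalar variables as affine functions of $w$. The objective is then a strongly convex quadratic in which only the affine part depends on $\rho$. Its unique minimizer $\hat x(\rho)$ is therefore affine in $\rho$, and it depends only on the $k$ retained observations. If $x_\rho$ has the given pattern, it is a local minimizer of this program, so $x_\rho=\hat x(\rho)$.

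For each dropped index $i$, the set $J_i=\{\rho>0:f(\hat x(\rho),\delta_i)<0\}$ is an open interval. Hence $\bigcap_iJ_i=J_{i_1}\cap J_{i_2}$ for some distinct dropped $i_1,i_2$. The set
$$
W=\{\delta:\ f(\hat x(\rho),\delta)>0\text{ for some }\rho\in J_{i_1}\cap J_{i_2}\}
$$
is determined by $k+2$ observations and contains none of the other $N-k-2$. Moreover, $\mathbb P(W)\ge V(x_\rho)$ for every $x_\rho$ with the given pattern.

A union bound over patterns and pairs shows that the probability of finding $\rho$ with $s_\rho=k$ and $V(x_\rho)>v$ is at most $\binom Nk4^kN^2e^{-v(N-k-2)}$. Equate this to $\beta/N$ and sum over $k$. ∎

## Appendix B. An Auxiliary Program

We build a program with $L$ levels and $B$ alternatives per level, in which a single parameter can select any combination of the alternatives present in the sample. We then embed this program in each of the three machines.

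For a list of at most $N$ affine functions $g_i$ on a Euclidean space, and for $t\in[1,2]$, consider
$$
\min_z\ \tfrac12\|z\|^2+t\sum_ig_i(z)_+ . \tag{4}
$$
A point $z$ is the unique solution if and only if there are multipliers $a_i\in[0,t]$ such that
$$
z=-\sum_ia_i\nabla g_i,\qquad a_i=0\text{ if }g_i(z)<0,\qquad a_i=t\text{ if }g_i(z)>0. \tag{5}
$$

*The functions.* Fix positive integers $L,B,m$ and a real $K\ge1$. For $\ell=1,\dots,L$ and $j=1,\dots,B$, let
$$
\lambda=\frac1{1000B},\quad h_\ell=\lambda^\ell,\quad\eta=\frac{\lambda^{L+4}}N,\quad\theta_j=1+\frac jB,\quad\kappa_j=2\theta_j+\frac1{\theta_j}\le4.5 .
$$
The coordinates of $z$ are $z_0$, $z_\ell$, $q_\ell$, $\pi_{\ell j}$ and $\omega_{\ell\sigma n}$, where $\sigma\subseteq\{1,\dots,B\}$ and $n=1,\dots,N^2$. Define the affine functions
$$
r_0=z_0-1,\qquad r_\ell=\tfrac12r_{\ell-1}-z_\ell,\qquad\tilde\pi_{\ell j}=\frac{\pi_{\ell j}}{\lambda h_\ell},\qquad G_{\ell\sigma}=\tfrac12-\sum_{j\notin\sigma}\tilde\pi_{\ell j}+B\sum_{j\in\sigma}\tilde\pi_{\ell j}.
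$$
Lists are formed, with repetitions allowed, from three kinds of functions:
$$
\begin{aligned}
\text{the driver:}\quad&g^{\rm d}=(2-z_0)/(3m),\\
\text{selectors:}\quad&g_{\ell j}=\kappa_jr_\ell+2\theta_jz_\ell-q_\ell-\lambda\pi_{\ell j}-\theta_j^2h_\ell,\\
\text{probes:}\quad&g_{\ell\sigma n}=K(\eta G_{\ell\sigma}-\omega_{\ell\sigma n}).
\end{aligned}
$$
The driver transmits $t$ to the program, and the selectors decode $t$ into one index per level. A probe is designed to be violated when $\sigma$ contains the index selected at its level. Probes that are in the list correct their own violation cheaply through $\omega$.

The number $n_0$ of drivers in the list is always assumed to lie in $[2m,3m]$. We shall use the bounds
$$
\|\nabla g_{\ell j}\|\le11,\qquad-3\le g_{\ell j}(0)<0,\qquad\|\nabla G_{\ell\sigma}\|\le B^{3/2}\lambda^{-L-1}. \tag{6}
$$

**Lemma 7.** Suppose that the list has no probes. At each level $\ell$, pick at most one index $j_\ell$ whose selector is in the list. There is a $t\in[1,2]$, depending only on $n_0$ and the picks, at which the solution of (4) satisfies:

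- $g_{\ell j}=0$, $q_\ell>0$ and $\tilde\pi_{\ell j}\in[0.9,4.1]$ for the picked pairs $(\ell,j)$;
- $g_{\ell j}\le-h_\ell/(2B^2)$ and $\tilde\pi_{\ell j}=0$ for all other pairs, whether in the list or not.

The multipliers can be chosen with $\sum_ia_i\le7m$. ⋆

**Proof.** We construct the solution backward from $r_L=\phi_L=0$, where the $\phi_\ell$ are auxiliary numbers. We maintain the bounds $0\le r_\ell,\phi_\ell\le10\lambda^{\ell+1}$.

At a level with a pick, write $\theta,\kappa$ for $\theta_{j_\ell},\kappa_{j_\ell}$ and set
$$
a_\ell=\frac{\theta^2h_\ell-\kappa r_\ell-2\theta\phi_\ell}{1-\lambda^2},\quad z_\ell=\frac{a_\ell}\theta+\phi_\ell,\quad q_\ell=a_\ell,\quad\pi_{\ell j_\ell}=\lambda a_\ell,\quad\phi_{\ell-1}=\frac{\phi_\ell+\kappa a_\ell}2 .
$$
At a level without a pick, set $a_\ell=0$, $z_\ell=\phi_\ell$ and $\phi_{\ell-1}=\phi_\ell/2$. In both cases let $r_{\ell-1}=2(r_\ell+z_\ell)$. Finally, put
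$$
z_0=1+r_0,\qquad t=3m(1+r_0+\phi_0)/n_0,
$$
and set all other coordinates to zero.

At a level with a pick we have $|a_\ell-\theta^2h_\ell|\le85\lambda h_\ell$. Hence $a_\ell/h_\ell\in[0.9,4.1]$ and $|z_\ell-\theta h_\ell|\le95\lambda h_\ell$. In both cases $r_{\ell-1},\phi_{\ell-1}\in[0,10h_\ell]$, so the bounds are maintained. In particular, $t\in[1,2]$ and $g^{\rm d}>0$.

Next we check the signs of the selectors. The definition of $a_\ell$ gives $g_{\ell j_\ell}=0$. For $j\ne j_\ell$, let $d=\theta_j-\theta$, so that $|d|\ge1/B=1000\lambda$ and $|\kappa_j-\kappa|\le2|d|$. Then
$$
g_{\ell j}=(\kappa_j-\kappa)r_\ell+2d(z_\ell-\theta h_\ell)-d^2h_\ell+\lambda^2a_\ell\le h_\ell\big(210\lambda|d|-d^2+4.1\lambda^2\big)\le-\frac{h_\ell}{2B^2}.
$$
At a level without a pick, $g_{\ell j}\le(85\lambda-1)h_\ell\le-h_\ell/2$.

Assign multiplier $t$ to each driver, $a_\ell$ to one copy of each picked selector, and zero to the rest. The recursion gives $\phi_\ell=\sum_{i>\ell}2^{\ell-i}\kappa_{j_i}a_i$, the sum being over levels with a pick. The equation in (5) therefore reads
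$$
z_0=\frac{n_0t}{3m}-\phi_0,\qquad z_\ell=\phi_\ell+(\kappa-2\theta)a_\ell,\qquad q_\ell=a_\ell,\qquad\pi_{\ell j_\ell}=\lambda a_\ell,
$$
with the other coordinates zero. All these equations hold by construction. The multipliers add up to at most $6m+1$. ∎

**Lemma 8.** For any list and any $t\in[1,2]$, the solution and multipliers of (4) have the following properties.

(i) $\|z\|\le3$, $\ 0\le\sum_ia_ig_i(0)\le9$, and $\sum_ia_i\le6m+3\sqrt L+1$.

(ii) Each level $\ell$ has an index $j^\ast$ such that $g_{\ell\sigma n}(z)\ge K\eta/4$ for every probe that is not in the list and has $j^\ast\in\sigma$.

(iii) If $t$ is the value given by Lemma 7 for some picks, then all selectors that were not picked are strictly negative. So are all probes at a level with a pick $j_\ell\notin\sigma$. ⋆

**Proof.** (i) Set $\omega=\eta/2$ for the probes in the list and all other coordinates to zero. At this point the objective is at most $4+N\eta^2/8\le4.5$. This bounds $\|z\|$. It also bounds $\sum_ia_ig_i(0)$, which by (5) equals $\|z\|^2+t\sum_ig_i(z)_+$.

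The multipliers of the drivers add up to at most $6m$. Those of the selectors add up to $\sum_\ell q_\ell\le3\sqrt L$. For the probes, let $P_\ell=\max_j|\tilde\pi_{\ell j}|\le3\lambda^{-L-1}$. By (5), $\omega_{\ell\sigma n}$ is $K$ times the total multiplier of the copies of that probe. It is therefore zero unless the probe is in the list and $g_{\ell\sigma n}\ge0$. Hence
$$
0\le\omega_{\ell\sigma n}\le\eta\big(\tfrac12+B^2P_\ell\big). \tag{7}
$$
The multipliers of the probes thus add up to at most $\lambda^{L+4}/2+3B^2\lambda^3\le1$.

(ii) Fix $\ell$ and write $P=P_\ell$. In equation (5) for $\pi_{\ell j}$, the contribution of the selectors is nonnegative. By (7),
$$
\tilde\pi_{\ell j}\ge-\frac{NB\eta^2}{(\lambda h_\ell)^2}\big(\tfrac12+B^2P\big)\ge-\nu,\qquad\text{where }\nu=\frac{1/2+B^2P}{4B^4}.
$$
Choose $j^\ast$ with $|\tilde\pi_{\ell j^\ast}|=P$. Then $\tilde\pi_{\ell j^\ast}\ge P-2\nu$. If $j^\ast\in\sigma$, it follows that
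$$
G_{\ell\sigma}\ge\tfrac12-(B-1)P+B(P-2\nu)-B(B-1)\nu\ge\tfrac12+P-2B^2\nu\ge\tfrac14 .
$$
The claim follows because $\omega=0$ for probes not in the list.

(iii) Let $F$ be the objective without the probe terms. Its minimizer $z^0$ is given by Lemma 7 and satisfies $G_{\ell\sigma}(z^0)\le5B$. Starting from $z^0$, raise $\omega$ to $5B\eta$ for each probe in the list. This annihilates the probe terms, so $F(z)\le F(z^0)+N(5B\eta)^2/2$. By strong convexity,
$$
\|z-z^0\|\le5B\eta\sqrt N\le\lambda^{L+3}.
$$
By (6), each selector changes by less than $h_L/(2B^2)$ between $z^0$ and $z$, and each $G_{\ell\sigma}$ by less than $0.4$. The claim follows from Lemma 7, since $G_{\ell\sigma}(z^0)\le-0.4$ when $j_\ell\notin\sigma$, and $\omega\ge0$. ∎

*Embedding in the three machines.* Adjoin a unit vector $\mathbf e$ orthogonal to the space of $z$, and let $T=24m$. We represent each function $g$ by an observation $\delta_g$. We also introduce two observations $\delta_+,\delta_-$, called *anchors*, which serve to fix the variables that do not appear in (4).

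In the table below,
$$
\zeta'=\frac{\zeta^2}{2\tau T},\qquad\chi_g=\Big(1-\zeta^2\|\nabla g\|^2+\frac{2\zeta^2g(0)}T\Big)^{1/2}.
$$
The number $\zeta>0$ is so small that $\zeta\|\nabla g\|$, $|\chi_g-1|$ and $\zeta'|g(z)|$ are at most $0.1$ for all $g$ and all $\|z\|\le3$.

| | SVM | SVR | SVDD |
|---|---|---|---|
| $\delta_g$ | $(-\nabla g-g(0)\mathbf e/\sqrt T,\ 1)$ | $(-\zeta\nabla g,\ 1+\zeta'g(0))$ | $\chi_g\mathbf e-\zeta\nabla g$ |
| $\delta_+$ | $(0,1)$ | $(0,1)$ | $\mathbf e$ |
| $\delta_-$ | $(-2\mathbf e/\sqrt T,\ -1)$ | $(0,-1)$ | $-\mathbf e$ |
| $\rho$ | $2t$ | $t/T$ | $t/T$ |
| $w$ | $z+\sqrt T\mathbf e$ | $\zeta z/(2\tau T)$ | $\zeta z/T$ |
| scalars | $b=-1$ | $b=0,\ \gamma=1$ | $\gamma=1+\lVert w\rVert^2$ |
| $f(x,\delta_g)$ | $g(z)$ | $\zeta'g(z)$ | $2\zeta^2g(z)/T$ |

Call a sample *regular* if it has between $2m$ and $3m$ drivers and between $20m$ and $22m$ copies of each anchor.

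**Lemma 9.** Given a regular sample and $t\in[1,2]$, let $z$ solve (4) for the list of the sampled functions. Suppose that it has multipliers with $\Sigma:=\sum_ia_i\le10m$. Then the point in the table is the unique minimizer of (1), and the last row holds for every $g$, sampled or not. ⋆

**Proof.** The last row follows by substitution, and so does $f=0$ at both anchors. With multipliers scaled to $[0,t]$, the stationarity conditions of (1) are

- SVM: $w=\sum a_iy_iu_i$ and $\sum a_iy_i=0$;
- SVR: $2\tau Tw=\sum\pm a_iu_i$, $\sum\pm a_i=0$ and $\sum a_i=T$, where the sign is that of the residual and is negative only for $\delta_-$;
- SVDD: $Tw=\sum a_iu_i$ and $\sum a_i=T$.

Keep the multipliers of (4) for the observations $\delta_g$. The conditions hold if the anchors receive the total multipliers

- SVM: $A_-=\big(T+\sum a_ig_i(0)\big)/2$ and $A_+=A_--\Sigma$;
- SVR: $A_-=T/2$ and $A_+=A_--\Sigma$;
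- SVDD: $A_\pm=\big(T-\Sigma\mp\sum a_i\chi_{g_i}\big)/2$.

By Lemma 8(i), all these values lie in $(0,20m)$. Sharing them equally gives each copy of an anchor a multiplier in $(0,t)$, so the point is optimal.

Every minimizer satisfies the optimality conditions with these same multipliers. This determines $w$ and makes both anchors active, which determines the scalars. ∎

*Passing to densities.* Add to each $u$ (in SVR, to each pair $(u,y)$) independent noise, uniform on a ball of radius $\varsigma\le1$. If $\varsigma\to0$ and $\rho$ converges, the convex objectives in (1) converge locally uniformly. When the limit has a unique minimizer, as in Lemma 9, the minimizers converge to it.

There are finitely many noiseless samples. The convergence is therefore uniform over regular samples, over the noise, and over compact sets of values of $t$ to which Lemma 9 applies. For small $\varsigma$, the following are then preserved:

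- the strict inequalities $f<0$ at finitely many values of $t$;
- the lower bounds on $f$ given by Lemma 8(ii), for all $t$, up to an arbitrarily small loss.

For SVM, (6) gives $\|u\|\le13K$ after the noise is added, and $\rho\in[2,4]$. After rescaling, the construction fits the interval $[\bar\rho/2,\bar\rho]$ and the ball of radius $R$ provided that
$$
26K\le\sqrt\Lambda . \tag{8}
$$

## Appendix C. Proofs of Theorems 3 and 6

We use the following consequence of the theorem of Zubkov and Serov (2013). If $X$ is binomial with parameters $M\ge1$ and $v\in(0,1)$, and $0\le n\le Mv$ is an integer, then
$$
\Pr\{X\le n\}\ge\Phi\big(-\sqrt{2M\,\mathrm{kl}(n/M,v)}\big), \tag{9}
$$
where $\Phi$ is the standard normal distribution function.

Fix $\epsilon\in(0,0.1)$. We prove Theorem 3 with $5\epsilon$ in place of $\epsilon$. All inequalities are meant for $N$ large enough.

*Choice of the parameters.* Write $\Delta=\Delta(k,D)$ and set
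$$
B=\Big\lfloor\frac N\Delta\Big\rfloor,\quad L=\Big\lfloor\frac{(1-\epsilon)D}{\ln B}\Big\rfloor,\quad m=\lceil\sqrt L\rceil,\quad K=\frac8\eta,\quad v=\frac{k+\Delta(k,(1-4\epsilon)D)}N .
$$
By (2), $D/4\le\Delta\le2\sqrt{ND}=o(N)$ and $v\le3/4$. Hence $B\to\infty$, $B=o(N)$, $L\to\infty$ and $L=o(D)$. Since $N/D\le4(B+1)^2$, we also have
$$
B\le N/L\le B^3 .
$$
Condition (8) holds because
$$
\ln(26K)=(L+4)\ln(1000B)+\ln(208N)=(1-\epsilon+o(1))D .
$$
By Lemma 8(i) and the choice of $m$, Lemma 9 applies to all $t\in[1,2]$.

We further claim that $(1+\epsilon)L\le k$. This is clear when $D\le k\sqrt{\ln B}$. Otherwise $k=o(D)$, so that $N/k\to\infty$ and $\Delta\le2D\le2k\ln(eN/k)$. It follows that
$$
\ln B\ge(1-o(1))\ln(eN/k)\ge(1-o(1))D/k .
$$
Thus $L\le(1-\epsilon+o(1))k$, which gives the claim.

*The distribution.* Give mass $5m/(2N)$ to the driver, $21m/N$ to each anchor and $1/N$ to each selector. These masses add up to $\mu=(LB+44.5m)/N=o(1)$. With the remaining probability draw a probe: $\ell$ and $n$ are uniform, each index belongs to $\sigma$ with probability $v$, and all these choices are independent. Since $m\to\infty$, the sample is regular with probability tending to one.

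*Lower bounding the error.* On a regular sample, for every $t$, the probes in Lemma 8(ii) have $f\ge2$. The sampled probes have total mass at most $1/N$. The error is therefore at least $(1-\mu)v-1/N$. Concavity gives $Nv\ge k+(1-4\epsilon)\Delta$, and (2) gives
$$
Nv\mu\le\frac{(k+\Delta)L}\Delta+45m\le\frac{4\Delta L}D+45m=o(\Delta).
$$
Hence the error is at least $(k+(1-5\epsilon)\Delta)/N$ for all $t\in[1,2]$.

*Finding good picks.* Let $M_\ell$ be the number of sampled probes at level $\ell$, and put
$$
n_\ell=\lfloor M_\ell(k-(1+\epsilon)L)/N\rfloor .
$$
Call an index $j$ *suitable* at level $\ell$ if its selector is sampled exactly once and at most $n_\ell$ sampled probes of that level have $j\in\sigma$. We bound in three steps the probability that a given level has no suitable index.

First, by the Chernoff bound, $M_\ell\le(1+\epsilon)N/L$ except with probability $e^{-\epsilon^2B/3}$.

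Second, consider the counts of the $B$ selectors of the level. The ratio between the probability of any given counts with sum $n\le N$ and their probability under independent Poisson laws of mean one is
$$
\frac{N!}{(N-n)!\,N^n}\Big(1-\frac BN\Big)^{N-n}e^B\le\exp\frac{n(2B+1-n)}{2N}\le e^{(B+1)^2/(2N)}=e^{o(B)} .
$$
Under the Poisson laws each count equals one with probability $1/e$. By Hoeffding's inequality, at least $B/4$ selectors are therefore sampled exactly once, except with probability $e^{-B/40+o(B)}$.

Third, condition on these counts and on $M_\ell=M\le(1+\epsilon)N/L$. The case $M=0$ is trivial. Otherwise, the numbers of probes with $j\in\sigma$, for $j=1,\dots,B$, are independent binomials with parameters $M$ and $v$. Let $\psi(\xi)=M\,\mathrm{kl}(\xi/M,v)$ and $\bar n=Mk/N$. Then $0\le n_\ell\le\bar n\le n_\ell+3$ and
$$
\psi(\bar n)\le(1+\epsilon)(1-4\epsilon)D/L\le(1-2\epsilon)\ln B .
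$$
The first inequality in (2), with $M,\bar n$ in place of $N,k$, gives $Mv\le2\bar n+2\ln B$. For $\xi\in(n_\ell,\bar n]$ we thus have
$$
-\psi'(\xi)=\ln\frac{v(M-\xi)}{(1-v)\xi}\le\ln\frac{4Mv}\xi\le\ln\Big(8+\frac{24+8\ln B}\xi\Big).
$$
Integrating over an interval of length at most $3$ yields $\psi(n_\ell)\le(1-2\epsilon)\ln B+O(\ln\ln B)$. By (9), each binomial is at most $n_\ell$ with probability at least $B^{-1+\epsilon}$. The probability that this fails for all of $B/4$ or more given indices is at most $e^{-B^\epsilon/4}$.

Altogether, a given level has no suitable index with probability at most $e^{-B^\epsilon/5}$. Since $\mathbb EM_\ell^2\le4B^6$, the Cauchy–Schwarz inequality bounds the expected number of sampled probes at such levels by $2LB^3e^{-B^\epsilon/10}=o(L)$. By Markov's inequality, this number is at most $\epsilon L/2$ with probability tending to one.

*Upper bounding the complexity.* Pick a suitable index at every level that has one, and take $t$ from Lemma 7. By Lemmas 8(iii) and 9, every support vector is one of the following:

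- an anchor or a driver;
- a picked selector;
- a probe with $j_\ell\in\sigma$;
- a probe at a level without a pick.

Since $m=o(L)$, it follows that
$$
s_\rho\le47m+L+\sum_\ell n_\ell+\frac{\epsilon L}2\le k+47m-\frac{\epsilon L}2\le k .
$$
The value of $t$ depends only on $n_0$ and the picks. It therefore belongs to a deterministic set of at most $(m+1)(B+1)^L\le e^D$ points. Passing to densities and rescaling as in Appendix B completes the proof of Theorem 3. ∎

*Proof of Theorem 6(i).* Repeat the argument with $K=1$ and $D=k\ln(eN/k)$. This $D$ satisfies $D/\ln N\to\infty$ and $D/N\to0$, and $\Delta(k,D)\sim k\ln(N/k)$.

The value of $K$ and the condition $D\le\frac12\ln\Lambda$ were used only to obtain $f\ge2$ and (8). Now the probes of Lemma 8(ii) have $f$ bounded below by a positive constant, so they count toward the risk, and (8) reads $\Lambda\ge676$. For SVR and SVDD, use the corresponding columns of the table with $\bar\rho=2/T$. ∎

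*Proof of Theorem 6(ii).* Take $B=K=1$, $L=N^3$ and $m=\lceil\ln N\rceil$. Give the driver and the anchors the same masses as before, and spread the remaining mass uniformly over the selectors. With probability tending to one, the sample is regular and no selector is sampled twice.

Pick every sampled selector and apply Lemmas 7 and 9. All unsampled selectors have $f<0$, also after a small noise is added. Hence $V(x_\rho)\le44.5m/N+N/L\le50(\ln N)/N$.

It remains to show that each sampled selector is still a support vector in the presence of noise. By the optimality conditions, $w$ is a linear combination of the inputs of the support vectors, with bounded coefficients. If the sampled selector of level $\ell$ were not a support vector, the $q_\ell$-coordinate of $w$ would be $O(\varsigma)$. By Lemmas 7 and 9, however, this coordinate has a positive limit as $\varsigma\to0$. For small $\varsigma$ we therefore have $s_\rho\ge N-47m\ge N-50\ln N$. ∎
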